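# Strategyproof Facility Location for Five Agents on a Circle: The Best Ratio Lies Between 1.063 and 1.16

Claude

*Autonomous unpublished manuscript*

## Abstract

Farjoun (2025) showed that the PCD mechanism approximates the social cost of five agents on a circle within $7-4\sqrt2\approx1.343$, and asked whether another strategyproof mechanism does better. We construct one with ratio at most $1.16$ for five agents, and prove that no randomized mechanism that is strategyproof in expectation has ratio below $1.063$ for five agents. Like PCD, our mechanism is majority-consistent: a point reported by more than half of the agents is always selected. For strategyproof mechanisms with this property, the lower bound rises to $1.1$ for five agents, and to $1/\ln2-O(1/\sqrt n)$ for an odd number $n$ of agents.

## 1 Introduction

### 1.1 Setting

A facility is to be built on a circle for $n$ agents, each of whom pays her distance from it. The locations of the agents are private. A mechanism collects their reports and returns a lottery over the circle. It is *strategyproof* if a false report never lowers the expected distance of the agent who makes it. Its *approximation ratio* is the worst-case factor by which its expected sum of distances exceeds the smallest possible sum. We ask how small this ratio can be for five agents.

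### 1.2 Current Knowledge

Schummer and Vohra (2002) proved that deterministic onto strategyproof mechanisms on a circle are dictatorial, so good ratios require randomization. Random Dictator (RD) has ratio $2-2/n$ (Alon et al., 2009). Meir (2019) introduced the Proportional Circle Distance (PCD) mechanism for odd $n$, which draws an agent with probability proportional to the arc facing her. He also obtained the first lower bound, for three agents, by linear programming. Rogowski and Dziubiński (2025) reached $7/4$ for odd $n$ by mixing RD with PCD.

More recently, Rogowski and Dziubiński (2026) certified by computer that the best ratio for three agents lies in $[1.0591,\,1.10747]$, and found a numerical upper bound of $1.0723$. They report that Chan, Lin and Wang (2026) achieve $3/2$ for every $n\ge3$ and develop lower-bound certificates for the circle. We know the latter work only through that account.

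For five agents, Farjoun (2025) proved that the ratio of PCD is exactly $7-4\sqrt2$. He left open whether it can be beaten, and listed the lower bound as unknown. Mixing with RD does not help, because RD has ratio about $1.366$ on the worst instance of PCD. Replacing each agent by several copies extends the three-agent lower bounds only to multiples of three. We know of no earlier lower bound for five agents, and of no earlier improvement on PCD.

### 1.3 Contribution and Method

We narrow the range of the best ratio for five agents from $[1,\,1.344]$ to $[1.063,\,1.16]$. Among majority-consistent mechanisms, a class that contains PCD, the range becomes $[1.1,\,1.16]$. Table 1 summarizes the results. No proof relies on a computer.

| | $n=3$ | $n=5$ | large odd $n$ |
|---|---|---|---|
| PCD | $1.25$ | $7-4\sqrt2\approx1.343$ | $\ge2-O(1/\sqrt n)$ |
| Best proved upper bound | $1.10747$ | $1.16$ \* | $1.5$ |
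| Lower bound | $1.0591$ | $1.0631$ \* | – |
| Lower bound, majority-consistent | – | $1.1008$ \* | $1/\ln2-O(1/\sqrt n)$ \* |

*Table 1: Ratios of strategyproof mechanisms on a circle. Starred entries are proved here. A dash marks a case we do not address.*

The lower bounds use the instances that Farjoun singled out for PCD: two equal clusters and one lone agent. For five agents we slide one pair along the circle and turn its incentive constraint into a differential inequality, in the manner of Myerson (1981). For many agents we move a cluster and the lone agent according to a Pólya urn.

For the upper bound we randomize over the local minima of the social cost. The probabilities are chosen so that the expected cost of any point is a monotone function of the places where the social cost rises as one walks away from that point. Strategyproofness then follows for every odd $n$.

## 2 Preliminaries

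The circle is $X=\mathbb R/2\mathbb Z$, with shortest-arc distance $d$. Taking length $2$ does not affect ratios. The antipode of $z$ is $z^*=z+1$, and $d(y,z)+d(y,z^*)=1$ for all $y$.

An instance is $\mathbf x=(x_1,\dots,x_n)\in X^n$, where $n$ is odd throughout. We write $SC(z)=\sum_i d(x_i,z)$ and $OPT=\min_z SC(z)$. A mechanism $g$ assigns to each instance a Borel probability distribution $g(\mathbf x)$ on $X$. The expected cost of a point $y$ is
$$u_{\mathbf x}(y)=\mathbb E_{Z\sim g(\mathbf x)}\,d(y,Z).$$
This function is 1-Lipschitz and satisfies $u_{\mathbf x}(y^*)=1-u_{\mathbf x}(y)$.

The mechanism is *strategyproof* if $u_{\mathbf x}(x_i)\le u_{\mathbf x'}(x_i)$ whenever $\mathbf x'$ differs from $\mathbf x$ only in coordinate $i$. Its ratio $\gamma(g)$ is the least $\gamma$ such that $\sum_i u_{\mathbf x}(x_i)\le\gamma\cdot OPT$ on all instances.

The mechanism is *majority-consistent* if it selects $z$ with probability one whenever more than half of the agents report $z$. PCD has this property, since the arcs facing the other agents then have length zero.

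## 3 Results

### 3.1 Clusters and Runs

We begin with two lemmas, proved in the Appendix. The first is known as partial group strategyproofness (Lu et al., 2010).

**Lemma 1.** *Let $g$ be strategyproof, and obtain $\mathbf x'$ from $\mathbf x$ by moving some agents who are all located at $y$. Then $u_{\mathbf x}(y)\le u_{\mathbf x'}(y)$.*

The function $SC$ is piecewise linear, and its slopes are odd integers. Its local minima and maxima therefore divide the circle into closed arcs on which it alternately ascends and descends. We call these arcs *runs*. The *steepness* of a run is the largest absolute slope on it. Since $SC(z^*)=n-SC(z)$, the antipode of a run is a run with the same length and steepness and the opposite direction.

**Lemma 2.** *Let $m$ be the number of local minima of $SC$.*

1. *The number $m$ is odd. Every local minimum $z$ is the location of an agent, and each semicircle from $z$ to $z^*$ consists of $m$ runs.*
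2. *The steepnesses of $m$ consecutive runs sum to at most $n$.*
3. *If a majority of the agents share a location, or all agents lie on a closed semicircle, then $m=1$.*

Our main goal is the following theorem.

**Theorem 3.** *For five agents on a circle, the infimum of $\gamma(g)$ over strategyproof mechanisms lies in $[1.0631,\,1.16]$. Over majority-consistent strategyproof mechanisms it lies in $[1.1008,\,1.16]$.*

Subsection 3.2 proves the lower bounds. Subsection 3.3 defines the mechanism and shows that it is strategyproof, and Subsection 3.4 bounds its ratio.

### 3.2 Two Pair Analysis

**Theorem 4.** *Every strategyproof mechanism $g$ for five agents satisfies*
$$\gamma(g)\ge1+\frac{10}{207\sqrt[4]3-114}>1.0631 .$$
*If $g$ is also majority-consistent, then*
$$\gamma(g)\ge1+\frac{10}{162\sqrt[4]3-114}>1.1008 .$$

*Proof.* Let $\gamma(g)=1+\varepsilon$ be finite. Place two pairs and a lone agent at three equally spaced points. Choose coordinates so that the pairs are at $0$ and $2/3$, and the pair at $2/3$ has expected cost no larger than the other pair. Now consider
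$$\mathbf x^t=(0,\,0,\,t,\,t,\,4/3),\qquad 1/3\le t\le2/3 .$$
Write $u_t$ for $u_{\mathbf x^t}$, and set
$$v=t+\tfrac13,\qquad e(t)=t-u_t(t),\qquad \pi(t)=\Pr_{Z\sim g(\mathbf x^t)}\big[Z\in[t,t+1]\big].$$
Thus $e(t)$ is what an agent at $t$ saves compared with a facility at $0$. Note that $OPT\le SC(0)=2v$. We show that $e$ starts small, ends large, and cannot grow quickly.

**The start.** The instance $\mathbf y=(0,0,\frac13,\frac13,0)$ has optimum $2/3$, and $u_{\mathbf y}(0)+u_{\mathbf y}(\frac13)\ge\frac13$. Hence
$$1-u_{\mathbf y}(\tfrac13)\le3u_{\mathbf y}(0)+2u_{\mathbf y}(\tfrac13)\le\tfrac23(1+\varepsilon).$$
In $\mathbf x^{1/3}$ the lone agent is antipodal to $1/3$, and she can produce $\mathbf y$ by reporting $0$. So $u_{1/3}(\frac13)\ge u_{\mathbf y}(\frac13)$, which gives
$$e(\tfrac13)\le\tfrac23\varepsilon,\qquad\text{and}\qquad e(\tfrac13)\le0\ \text{ if $g$ is majority-consistent.}\tag{1}$$

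**The end.** The distances from any point to $0$, $2/3$ and $4/3$ sum to at least $4/3$. The expected social cost at $t=2/3$ is therefore at least
$$\tfrac43+u_{2/3}(0)+u_{2/3}(\tfrac23)\ge\tfrac43+2u_{2/3}(\tfrac23).$$
It is also at most $2(1+\varepsilon)$, so
$$e(\tfrac23)\ge\tfrac13-\varepsilon.\tag{2}$$

**The growth.** Lemma 1 gives $u_s(s)\le u_t(s)$ for all $s,t\in[\frac13,\frac23]$. In particular $e$ is Lipschitz. The left derivative of $d(\cdot,z)$ at $t$ is $-1$ for $z\in[t,t+1)$ and $+1$ otherwise. Wherever $e$ is differentiable, we thus have
$$1-e'(t)\ge\lim_{s\uparrow t}\frac{u_t(t)-u_t(s)}{t-s}\ge1-2\pi(t).\tag{3}$$

To bound $\pi(t)$, let $D=2v(\frac43-v)>0$ and
$$F(z)=SC(z)-2v+(3-2v)\big(t-d(t,z)\big).$$
The function $F$ is linear between consecutive points of the following table.

| $z$ | $0$ | $1/3$ | $t$ | $1$ | $4/3$ | $t+1$ |
|---|---|---|---|---|---|---|
| $SC(z)-2v$ | $0$ | $1/3$ | $1-v$ | $5-4v$ | $\frac{14}3-4v$ | $4-3v$ |
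| $F(z)$ | $0$ | $\frac{4-2v}3$ | $D$ | $2D$ | $D+2(v-\frac23)(1-v)$ | $D$ |

Since $2/3\le v\le1$, we have $F\ge0$ everywhere and $F\ge D$ on $[t,t+1]$. Taking expectations gives $D\pi\le2v\varepsilon+(3-2v)e$. Together with (3), this yields, almost everywhere,
$$v(\tfrac43-v)\,e'\le2v\varepsilon+(3-2v)e .$$
For $f=e+\frac65\varepsilon v(1+3v)$, the inequality becomes
$$f'\le\frac{3-2v}{v(\frac43-v)}\,f=\left(\frac{9/4}{v}+\frac{1/4}{\frac43-v}\right)f .$$
So the Lipschitz function $f\cdot v^{-9/4}(\frac43-v)^{1/4}$ is nonincreasing. Comparing its values at $v=1$ and $v=2/3$, we get
$$e(\tfrac23)+\tfrac{24}5\varepsilon\le\tfrac94\sqrt[4]3\,\Big(e(\tfrac13)+\tfrac{12}5\varepsilon\Big).$$
By (1) and (2), $\frac13+3.8\varepsilon\le6.9\sqrt[4]3\,\varepsilon$. In the majority-consistent case $6.9$ is replaced by $5.4$. Solving for $\varepsilon$ gives both bounds. ∎

### 3.3 The Cubic Local Minimum Mechanism

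Let $z$ be a local minimum of $SC$, and let $l_1,\dots,l_m$ be the lengths of the runs from $z$ to $z+1$. They sum to one, and the runs of odd index ascend. Walking from $z$ in the other direction, we meet the same lengths in reverse order. Put
$$w(l_1,\dots,l_m)=l_1\Big[(1-2l_1)^2+8\,(l_3^2+l_5^2+\dots+l_m^2)\Big],$$
where the inner sum is empty for $m=1$.

**Definition.** The *Cubic Local Minimum* (CLM) mechanism selects each local minimum $z$ of the reported social cost with probability
$$p(z)=\tfrac12\big[w(l_1,\dots,l_m)+w(l_m,\dots,l_1)\big].$$

**Lemma 5.** *The numbers $p(z)$ are nonnegative and sum to one.*

*Proof.* Each of the $2m$ runs contributes one nonnegative term $w/2$, at its lower end. Take the run of length $l_1$ that starts at $z$. From the lower end of its antipodal run, the lengths read $l_1,l_m,l_{m-1},\dots,l_2$. With $Q=\sum_j l_j^2$, these two runs together contribute
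$$l_1\big[(1-2l_1)^2+4(Q-l_1^2)\big]=l_1(1-4l_1+4Q).$$
The sum over all $m$ antipodal pairs of runs is $1-4Q+4Q=1$. ∎

We next compute the cost of an arbitrary point. For a finite family $S$ of closed subintervals of $[0,1]$ with disjoint interiors, let
$$\Gamma(S)=\sum_{[a,b]\in S}(b-a)^2\big(1+8a(1-b)\big)+8\sum_{\{I,J\}\subseteq S}|I|^2|J|^2 ,$$
where the second sum is over unordered pairs of distinct intervals. We identify a finite union of closed intervals with its family of components.

For $y\in X$, let $S_y$ be the closure of the set of $\theta\in(0,1)$ such that $SC$ has positive slope at $y+\theta$. Define $T_y$ in the same way with negative slope.

**Lemma 6.** *Under CLM, $\;1-2u_{\mathbf x}(y)=\Gamma(S_y)-\Gamma(T_y)$ for every $y\in X$.*

*Proof.* Call the right side $U(y)$. Passing from $y$ to $y^*$ exchanges $S_y$ and $T_y$, so $U(y^*)=-U(y)$. Reversing the orientation of the circle reflects both sets by $\theta\mapsto1-\theta$, which leaves $U$ unchanged.

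Fix a local minimum $z$ with lengths $l_1,\dots,l_m$. Let $\sigma_j=(-1)^{j+1}$, $L_j=\sum_{i<j}l_i$ and $R_j=\sum_{i>j}l_i$. Let $O$ and $E$ be the sums of $l_j^2$ over odd $j\ge3$ and over even $j$, respectively.

For $0\le s\le l_1$, the intervals seen from $z+s$ have lengths $l_1-s,l_2,\dots,l_m,s$. Hence
$$U(z+s)=(l_1-s)^2(1+8O)-s^2(1+8E)+8\sum_{j\ge2}\sigma_jl_j^2(L_j-s)(R_j+s)+\text{const}.$$
The coefficient of $s^2$ is $8O-8E-8(O-E)=0$. So $U$ is linear on this closed run, with slope
$$-2l_1(1+8O)+8\sum_{j\ge2}\sigma_jl_j^2(L_j-R_j)=-2w(l_1,\dots,l_m)+8\Delta ,$$
where $\Delta=\sum_{j\ge1}\sigma_jl_j^2(L_j-R_j)$. Reversing the lengths negates $\Delta$, since $m$ is odd. Thus $U$ is also linear on the run on the other side of $z$, where its outward slope is $-2w(l_m,\dots,l_1)-8\Delta$.

It follows that $U$ is continuous and linear on every run, and that its slope jumps by $-4p(z)$ at each local minimum $z$ and by $4p(z)$ at $z^*$. The same is true of $1-2u_{\mathbf x}$. Their difference has no jumps in slope, so it is constant on the circle. It changes sign under $y\mapsto y^*$, so it is zero. ∎

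**Lemma 7.** *If $S'\subseteq S\subseteq[0,1]$ are finite unions of closed intervals, then $\Gamma(S')\le\Gamma(S)$.*

*Proof.* We can pass from $S'$ to $S$ by finitely many operations of three kinds: adding an interval of length zero, extending an interval, and merging two intervals that touch. The first does not change $\Gamma$.

Consider an interval of length $l$ at distances $L$ and $R$ from $0$ and $1$. Extending it to the right does not decrease any pair term. Its own term changes at rate $2l(1-4lL+8LR)$, which is nonnegative because $lL\le1/4$. Extension to the left is symmetric.

Now merge two touching intervals of lengths $l,l'$, listed from left to right, whose union is at distances $L$ and $R$ from $0$ and $1$. The total of their pair terms with any other interval does not decrease. The remaining terms change by
$$2ll'\big[1+8LR-4(lL+l'R+ll')\big].$$
This is nonnegative, since $lL+l'R+ll'\le(l+R)(l'+L)\le1/4$. ∎

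**Theorem 8.** *For every odd $n$, CLM is strategyproof and majority-consistent, and it always selects a reported location. It is optimal whenever the agents lie on a closed semicircle.*

*Proof.* A truthful agent at $y$ contributes slope $+1$ to $SC$ throughout $(y,y+1)$, and no report contributes more. A false report can therefore only shrink $S_y$ and enlarge $T_y$. By Lemmas 6 and 7, it cannot lower her expected cost. The other claims follow from Lemma 2, since for $m=1$ the mechanism selects the unique minimum of $SC$. ∎

### 3.4 Bounding the Social Cost

The hardest instances for CLM are again two pair instances. The following inequality handles them, and is proved in the Appendix.

**Lemma 9.** *Let $a,b,c\ge0$ sum to one, and let $q=ab+bc+ca$. Then*
$$20abc+(1-4q)\big(q+c(1-c)\big)\le0.16\,(2-c)+1.16\min(a,b,3c).$$

**Theorem 10.** *For five agents, $1.159<\gamma(\mathrm{CLM})\le1.16$.*

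*Proof.* By Lemma 2, $m\in\{1,3,5\}$. If $m=1$, the mechanism is optimal.

**Three local minima.** Let three consecutive runs have lengths $a,b,c$. By Lemma 2, we may name them so that the runs of lengths $a$ and $b$ have steepness one, and the third has steepness at most three. So $SC$ changes along them by $a$, $b$ and $h$ in absolute value, where $c\le h\le3c$.

Each of the three lengths is the middle length $l_2$ for one local minimum. Call these minima $z_a,z_b,z_c$. We have $SC(z_a^*)-SC(z_a)=b-a+h$ and $SC(z_a^*)+SC(z_a)=5$, and similarly for the other two. Their social costs are therefore
$$K+a,\qquad K+b,\qquad K+h,\qquad\text{where } K=\tfrac12(5-a-b-h).$$
With $q=ab+bc+ca$, expanding the definition of CLM gives
$$p(z_a)=4bc+\tfrac12(1-4q)(1-a),$$
and symmetrically for $z_b$ and $z_c$. The expected social cost is $K+N$, where $N=a\,p(z_a)+b\,p(z_b)+h\,p(z_c)$. We must show that
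$$N\le0.16K+1.16\,\mu\qquad\text{for each }\mu\in\{a,b,h\}.$$
For fixed $a,b,c$ these three inequalities are affine in $h$, so it suffices to check the two extreme values.

If $h=3c$, then $K=2-c$ and the claim is exactly Lemma 9.

If $h=c$, then $K=2$ and $N=12abc+q(1-4q)$. By symmetry let $a\le1/3$ be the smallest length. Then
$$12abc\le3a(1-a)^2\le3a-5a^2\le a+\tfrac15 .$$
Since $q(1-4q)\le\frac1{16}$, we get $N\le a+0.2625<0.32+1.16a$.

**Five local minima.** Now every agent is at a local minimum, and all slopes are $\pm1$. Let $l_1,\dots,l_5$ be the lengths seen from an optimal agent, with indices modulo five, and put $\delta=l_2+l_4$. The social cost rises by $1-2\delta$ from this agent to her antipode, so $OPT=2+\delta$.

The five agents see the five cyclic shifts of these lengths. Summing Lemma 6 over them gives
$$5-2\sum_iu_{\mathbf x}(x_i)=\sum_jl_j^2+8\sum_{i<j}l_i^2l_j^2+8\sum_jl_j^2\big(l_{j-2}l_{j+2}-l_{j-2}l_{j-1}-l_{j-1}l_{j+1}-l_{j+1}l_{j+2}\big).$$
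We drop the terms $l_j^2l_{j-2}l_{j+2}$, and use $\sum_jl_j^2=1-2\sum_{i<j}l_il_j$ and $l_{j-1}+l_j+l_{j+1}\le1$. This yields
$$\sum_iu_{\mathbf x}(x_i)\le2+\sum_{i<j}l_il_j(1-4l_il_j)+4\sum_jl_{j-1}l_jl_{j+1}.$$
In the first sum on the right, each of the three pairs within $\{1,3,5\}$ contributes at most $1/16$. The other pairs contribute at most $\delta(1-\delta)+\delta^2/4$ in total. The second sum is
$$l_2l_1(l_3+l_5)+l_4l_5(l_1+l_3)+l_2l_4l_3\le\frac{\delta(1-\delta)^2}4+\frac{\delta^2(1-\delta)}4=\frac{\delta(1-\delta)}4 .$$
The expected social cost is thus at most $2+\frac3{16}+2\delta-\frac74\delta^2$. Since $0.84\delta-\frac74\delta^2\le0.1008$, this is at most $2.2883+1.16\delta<1.16\cdot OPT$.

**A nearly matching instance.** On $(0,0,\frac12,\frac12,\frac43)$, CLM selects the points $0,\frac12,\frac43$ with probabilities $\frac{31}{54},\frac{14}{54},\frac9{54}$. Their social costs are $\frac53,\frac{11}6,3$. The ratio on this instance is $313/270>1.159$. ∎

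### 3.5 Main Result

*Proof of Theorem 3.* Theorem 4 gives both lower bounds. By Theorems 8 and 10, CLM belongs to both classes and has ratio at most $1.16$. ∎

### 3.6 Beyond Five Agents

On instances with two clusters of $k$ agents and one lone agent, the ratio of PCD tends to $2$ as $k$ grows (Meir, 2019; Farjoun, 2025). The same family of instances shows that majority consistency alone forces a ratio of at least $1/\ln2\approx1.4427$ in the limit.

**Theorem 11.** *For $n=2k+1\ge3$, every majority-consistent strategyproof mechanism $g$ satisfies*
$$\gamma(g)\ge\frac1{\ln2}\left(1-\frac{16}{\lfloor\sqrt k\rfloor}\right).$$

The complete proof is in the Appendix, and the idea is as follows. Start with the clusters a short distance $R$ apart and the lone agent antipodal to one of them. She could create a majority at the other cluster, so the first cluster must pay at least $R$ per agent.

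Now move that cluster outward and the lone agent's antipode inward, in small random steps, until the instance is symmetric. If the steps follow a Pólya urn, the two incentive constraints nearly preserve this cost in expectation. At the end, half the distance between the clusters has mean only about $R\ln2$.

## 4 Discussion

For five agents, PCD can lose about $34\%$ over the optimum. CLM loses at most $16\%$, and keeps majority consistency and the selection of a reported location. Every strategyproof mechanism must lose more than $6.3\%$ on some instance, and more than $10\%$ if it is majority-consistent.

The exact optimum for five agents remains open in both classes, and our bounds do not show that the two optima differ. CLM is strategyproof for all odd $n$, but we have bounded its ratio only for $n=5$. We also leave open whether a majority-consistent strategyproof mechanism can keep its ratio below some constant less than $2$ as $n$ grows, and whether $1/\ln2$ is attainable.

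## A Appendix

### Proof of Lemma 1

Change the reports one at a time. Each change is a possible misreport by an agent located at $y$, so it cannot lower the expected cost of $y$. ∎

### Proof of Lemma 2

**Part 1.** The slope of $SC$ can rise only at the location of an agent, so every local minimum $z$ is such a location. The point $z^*$ is a local maximum. The two semicircles between $z$ and $z^*$ are antipodal, so each contains $m$ of the $2m$ runs. They lead from a minimum to a maximum, so $m$ is odd.

**Part 2.** Each agent raises the slope by at most $2$, so the rises around the circle total at most $2n$. From a steepest point of a descending run to a steepest point of the next run, the slope rises by the sum of their steepnesses. These $m$ stretches are disjoint. The steepnesses of all $2m$ runs thus sum to at most $2n$, and any $m$ consecutive runs account for half of that sum.

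**Part 3.** It suffices to find $z$ such that the slope is positive throughout $(z,z+1)$. A location shared by a majority has this property. If all agents lie in $[0,1]$, take their median $z$. The majority in $[0,z]$ contributes slope $+1$ per agent on $(z,1)$, and the majority in $[z,1]$ does so on $(1,z+1)$. ∎

### Proof of Lemma 9

Put $t=a+b=1-c$, $x=ab$ and $y=ct$, so that $q=x+y$. The left side equals
$$N=2y(1-4y)+x(20c+1-12y)-4x^2 .$$

**The bound with $3c$.** We have $2y(1-4y)\le\frac18$ and $x-4x^2\le\frac1{16}$. Since $x\le t^2/4$, we also have $x(20c-12y)\le c\,t^2(5-3t)\le2c$. So $N\le\frac3{16}+2c$, which is less than $0.16(2-c)+3.48c$.

**The bound with $a$.** The bound with $b$ is symmetric. Let $\xi=2c-1\in[-1,1]$ and $M=7.5+10\xi+3\xi^2$, which is at least $1/2$. Using $-4x^2\le\frac1{64}-\frac x2$ and $x=a(t-a)$, and then maximizing over $a$, we get
$$\begin{aligned}N-1.16a&\le\tfrac12\xi^2(1-\xi^2)+\tfrac1{64}+Ma(t-a)-1.16a\\&\le\tfrac12\xi^2(1-\xi^2)+\tfrac1{64}+\frac{(Mt-1.16)^2}{4M}.\end{aligned}$$
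We need this to be at most $0.16(2-c)=0.24-0.08\xi$. After multiplying by $16M$ and substituting $2t=1-\xi$, the requirement is $P(\xi)\ge0$, where
$$\begin{aligned}P(\xi)&=M(3.59-1.28\xi-8\xi^2+8\xi^4)-(5.18+2.5\xi-7\xi^2-3\xi^3)^2\\&=0.0926+0.4\xi+4.24\xi^2-17.76\xi^3+2\xi^4+38\xi^5+15\xi^6 .\end{aligned}$$
All decimals here are exact.

For $\xi\ge0$, the AM–GM inequality gives
$$0.4\xi+10\xi^5\ge4\xi^3\qquad\text{and}\qquad2.12\xi^2+2.12\xi^2+28\xi^5\ge15\xi^3,$$
the latter because $2.12^2\cdot28>125$. Hence $P(\xi)>0$.

For $\xi=-\eta$ with $0\le\eta\le1$,
$$P(-\eta)=0.0526+(\eta-0.2)^2+3.24\eta^2(1-\eta)+\eta^3(1-\eta)(21+23\eta-15\eta^2)>0 .\qquad∎$$

### Proof of Theorem 11

Write $\gamma=\gamma(g)$ and $\delta=1/\lfloor\sqrt k\rfloor$. We may assume $\gamma\le2$ and $\delta\le1/4$, as otherwise there is nothing to prove. Fix a large integer $R$, and rescale the circle so that antipodal points are at the integer distance $H=R/\delta$.

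We first symmetrize, as in Meir (2019, Lemma 12). Permute the agents uniformly at random, apply a uniformly random rotation or reflection that preserves the integer points, run $g$, and map the outcome back. This finite mixture is strategyproof and majority-consistent, and has ratio at most $\gamma$. So we may assume that the mechanism is anonymous and commutes with these rotations and reflections.

**The instances.** For integers $0\le i\le R$ and $0\le j<R$, instance $(i,j)$ has $k$ agents at $0$, $k$ agents at $t=R+i$, and a lone agent antipodal to $r=R-j$. Let $u$ be its expected cost function, and put
$$A_{i,j}=u(t),\qquad G_{i,j}=u(r).$$
The lone agent pays $H-G_{i,j}$. Since $OPT\le kt+H$ and $H/k\le\delta R$,
$$u(0)+u(t)\le\gamma(t+\delta R).\tag{4}$$

Let $p$ be the probability that the facility lies in the arc antipodal to $[0,t]$. The sum $d(0,z)+d(t,z)$ equals $2H-t$ on that arc and is at least $t$ elsewhere. So (4) gives $p(2H-2t)\le t+2\delta R\le3R$. As $2t\le H$, we get $p\le3\delta$. For $z$ outside that arc, $d(\cdot,z)$ is convex on $[0,t]$. Hence, on $[0,t]$, the function $u$ is the sum of a convex function and a $3\delta$-Lipschitz function.

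Suppose that $s=i+j=t-r\ge1$, and let $\lambda=(A_{i,j}-G_{i,j})/s\in[-1,1]$. The decomposition of $u$ gives
$$u(t)-u(t-1)\ge\lambda-6\delta,\qquad u(r)-u(r-1)\le\lambda+6\delta .$$
Instance $(i,j)$ can be produced by the cluster at $t-1$ in instance $(i-1,j)$, and by the lone agent in instance $(i,j+1)$. Whenever these instances are defined, Lemma 1 therefore yields
$$A_{i-1,j}\le u(t-1)\le A_{i,j}-\lambda+6\delta,\qquad G_{i,j+1}\ge u(r-1)\ge G_{i,j}-\lambda-6\delta.\tag{5}$$

**The walk.** Draw $\theta$ uniformly from $[0,1]$. Starting from $(0,0)$, take steps that are independent given $\theta$, increasing $i$ with probability $\theta$ and $j$ otherwise. Stop at the first time $\tau$ at which $i+2j\ge R$, so that $\tau\le R$. Given $\theta$, a step adds $2-\theta$ to $i+2j$ on average. By Wald's identity,
$$\mathbb E\tau\le\int_0^1\frac{R+1}{2-\theta}\,d\theta=(R+1)\ln2.\tag{6}$$
Label the step $(i,j)\to(i+1,j)$ by $A_{i,j}$, and the step $(i,j)\to(i,j+1)$ by $G_{i,j+1}$. Let $Y_s$ be the label of step $s$.

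**The first label.** By reporting $0$, the lone agent creates a majority there and forces the facility to $0$. Strategyproofness thus gives $G_{i,j}\ge R-j$. Since $A_{0,0}=G_{0,0}$, we have $Y_1\ge R-1$.

**Consecutive labels.** Condition on the walk being at $(i,j)$ after $s=i+j\ge1$ steps, where $i+2j<R$. No path to this state has stopped, and all orders of its steps are equally likely. So the last step increased $i$ with probability $i/s$. The next step does so with probability
$$\frac{\int_0^1\theta^{i+1}(1-\theta)^j\,d\theta}{\int_0^1\theta^i(1-\theta)^j\,d\theta}=\frac{i+1}{s+2}.$$
Using (5) and $A_{i,j}=G_{i,j}+s\lambda$, we obtain
$$\begin{aligned}\mathbb E[Y_s\mid(i,j)]&\le G_{i,j}+\Big(i-\frac is\Big)\lambda+6\delta,\\ \mathbb E[Y_{s+1}\mid(i,j)]&\ge G_{i,j}+\Big(i-\frac{i+1}{s+2}\Big)\lambda-6\delta .\end{aligned}$$
The coefficients of $\lambda$ differ by $\frac{|i-j|}{s(s+2)}\le\frac1{s+2}$. Hence
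$$\mathbb E\big[(Y_{s+1}-Y_s)\mathbf 1_{\{\tau>s\}}\big]\ge-12\delta-\frac1{s+2}.$$
Summing over $1\le s<R$ gives
$$\mathbb EY_\tau\ge R-1-12\delta R-\ln(R+1).\tag{7}$$

**The last label.** At the final state, $t-2r=i+2j-R\in\{0,1\}$, and so $\tau=t-r\ge t/2$.

If the last step increased $i$, then $t=2r$. The reflection $z\mapsto t-z$ exchanges the clusters and fixes the lone agent, so $u(0)=u(t)$. By Lemma 1,
$$Y_\tau\le u(t-1)\le\tfrac12\big(u(0)+u(t)\big)+1 .$$
If the last step increased $j$, the decomposition of $u$ gives
$$Y_\tau=u(r)\le u(t/2)+\tfrac12\le\tfrac12\big(u(0)+u(t)\big)+3\delta R+\tfrac12 .$$
In both cases, (4) implies $Y_\tau\le\gamma\tau+4\delta R+1$.

Combining this with (6) and (7),
$$R-1-12\delta R-\ln(R+1)\le\gamma(R+1)\ln2+4\delta R+1 .$$
Dividing by $R$ and letting $R\to\infty$ gives $\gamma\ln2\ge1-16\delta$. ∎
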